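\documentclass[final]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\RR{\mathbb R}
\def\EE{\mathcal E}
\def\BE{\mathbb E}
\def\OG{\widehat\Gamma}
\def\OO{\widetilde O}
\def\eps{\varepsilon}
\def\ov{\overline}
\def\la{\langle}
\def\ra{\rangle}
\def\HS{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\crit}{crit}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \textit{Step #1:}}

\title{Consensus-Based Optimization on High-Dimensional Hypersurfaces:
Langevin Limit and Confinement by Mean Curvature}
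\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time-continuous consensus-based optimization system of Fornasier, Huang, Pareschi and S\"unnen on a compact hypersurface of $\RR^d$, for large $d$, with only $N\asymp\sqrt d$ particles and weight parameter $\alpha=O(\sqrt d)$. The hypersurface and the cost obey dimension-free smoothness bounds, the particles start in a small random cloud, and the noise has an explicit near-critical value. We prove that, after a change of clock and with probability tending to one, the barycenter stays within $O(d^{-2/3})$ of a Langevin diffusion at inverse temperature $(N-1)\alpha$. This holds for Langevin times of order $\log d$ in general, and of order $d^{1/3}$ under an explicit inequality between the mean curvature and the gradient of the cost. That inequality confines the swarm for any polynomial time. If the mean curvature is bounded away from zero, it can be met with $(N-1)\alpha/d$ as large as desired. Under it, and from a uniformly placed cloud, the system approximately samples the Gibbs measure in polynomial time whenever the spectral gap is at least of order $d^{-1/3}$. At low temperature it finds approximate second-order critical points with no gap assumption, and hence approximate global minimizers of costs for which all such points are nearly optimal.
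\end{abstract}

\section{Introduction}

Many metaheuristics search for the minimum of a function by means of a population of interacting agents. Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a method of this kind that is simple enough to be written as a system of stochastic differential equations. Its theory usually proceeds in two steps. One lets the number $N$ of particles tend to infinity, and one applies Laplace's principle to the mean-field equation, with a large weight parameter $\alpha$ \cite{CCTT,FKR}.

In Ref.~\cite{FHPS1}, Fornasier, Huang, Pareschi and S\"unnen adapted CBO to the problem of minimizing a cost $\EE$ over a compact hypersurface $\Gamma\subset\RR^d$. They proved well-posedness and a mean-field limit with rate $N^{-1}$, and argued that this limit does not suffer from the curse of dimensionality. Their companion paper Ref.~\cite{FHPS2} proves convergence on the sphere for well-prepared data and reports successful experiments with $d\approx3000$. However, the constants in these estimates are exponential in $\alpha$, and Laplace's principle may require $\alpha\ge d$. Moreover, a swarm with $N\ll d$ does not even span the tangent space. The question of what such a swarm does in high dimension, and why it should optimize at all, is thus left open. The purpose of this paper is to answer it, on general hypersurfaces, in one explicit regime of the parameters.

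Let $\gamma$ be the signed distance to $\Gamma$, and set
\[
n=d-1,\qquad \nu=\nabla\gamma,\qquad P=I-\nu\nu^T,\qquad H=\frac{\Delta\gamma}{n},\qquad \Pi(v)=v-\gamma(v)\nu(v).
\]
On $\Gamma$ the function $H$ is the mean curvature, and near $\Gamma$ the map $\Pi$ is the closest point projection. We assume that $\gamma$ and $\EE\circ\Pi$ have five derivatives bounded independently of $d$ (Assumption \ref{as1}).

\begin{example}
The following hypersurfaces are admissible:
\begin{itemize}
\item the unit sphere, and ellipsoids whose semi-axes lie in a fixed compact subset of $(0,\infty)$; for these $H$ is bounded away from zero;
\item the nonconvex tube of fixed radius $r<1$ around a planar unit circle, for which $H=1/r+O(1/d)$;
\item the torus of Ref.~\cite{FHPS1} with fixed radii, for which $H$ changes sign when $d$ is large.
\end{itemize}
\end{example}

The system of Ref.~\cite{FHPS1}, which we do not modify, reads
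\begin{equation}\label{cbo}
dV^i_t=-\lambda P(V^i_t)(V^i_t-m_t)dt+\sigma|V^i_t-m_t|P(V^i_t)dB^i_t-\frac{\sigma^2}{2}|V^i_t-m_t|^2\Delta\gamma(V^i_t)\nu(V^i_t)dt
\end{equation}
for $i=1,\dots,N$. The $B^i$ are independent Brownian motions in $\RR^d$, and the consensus point is
\[
m_t=\sum_{i=1}^Nw_iV^i_t,\qquad w_i=\frac{e^{-\alpha\EE(V^i_t)}}{\sum_ke^{-\alpha\EE(V^k_t)}}.
\]
By \cite[Theorem 2.1]{FHPS1}, the system has a unique global strong solution, which stays on $\Gamma$. Rescaling time, we take $\lambda=1$. For a small fixed $\eps>0$ we consider the regime
\begin{equation}\label{regime}
N\asymp\sqrt n,\qquad \alpha=O(\sqrt n),\qquad \omega:=\frac{n\sigma^2}{2}=\frac{N+\delta}{N-1},\qquad\delta=n^{-1+2\eps},
\end{equation}
and we start the particles in a random cloud of radius about $\sqrt\delta$ around a point $v_0\in\Gamma$. The noise is finely tuned, but its value depends neither on $\Gamma$ nor on $\EE$. The barycenter, the variance and the intrinsic clock of the swarm are
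\begin{equation}\label{clock}
\mu_t=\frac1N\sum_iV^i_t,\qquad R_t=\frac1N\sum_i|V^i_t-\mu_t|^2,\qquad \tau_t=\frac{\omega}{N}\int_0^tR_s\,ds.
\end{equation}

Here is the mechanism, described informally. The barycenter drifts with velocity $m_t-\mu_t$, which for a small swarm is close to $-\alpha$ times the empirical covariance applied to $\nabla\EE$. This covariance has rank less than $N$, but it is renewed in a time of order one, and its time average is $\frac{\sigma^2}{2}(1-\frac1N)RP$. The barycenter also receives a noise with covariance $\frac{\sigma^2}{N}RP$. In the ratio of the drift to the diffusion coefficient, $\sigma$ and $R$ cancel and $(N-1)\alpha$ remains. One is led to the Langevin equation
\begin{equation}\label{lang}
dZ_\tau=-\beta\nabla_\Gamma\EE(Z_\tau)d\tau+\sqrt{\frac2n}\,P(Z_\tau)dW_\tau-H(Z_\tau)\nu(Z_\tau)d\tau,\qquad\beta=\frac{(N-1)\alpha}{n}.
\end{equation}
Its generator is $\mathcal L=\frac1n\Delta_\Gamma-\beta\nabla_\Gamma\EE\cdot\nabla_\Gamma$, and its invariant law is the Gibbs measure
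\[
\pi(dv)\propto e^{-(N-1)\alpha\EE(v)}dS(v).
\]
The difficulty is that one unit of the clock takes almost $n^{3/2}$ units of real time, during which the swarm must neither collapse nor disperse. We show that the variance follows the law
\begin{equation}\label{varlaw}
\frac{dR}{d\tau}\approx2\delta+2G(\mu)R,\qquad G=\frac{\alpha^2}{n}|\nabla_\Gamma\EE|^2-\Big(1+\frac{N^2}{2n}\Big)H^2.
\end{equation}
The slope of the cost spreads the swarm, while mean curvature of either sign contracts it. We speak of \emph{confinement} when $G$ is bounded above on $\Gamma$ by a negative constant. If $|H|$ is bounded away from zero, confinement can be arranged for every fixed $\beta$ by taking $N/\sqrt n$ large.

Our main results hold under Assumptions \ref{as1} and \ref{as2}, as $d\to\infty$.
\begin{itemize}
\item The law \eqref{varlaw} holds. Under confinement, $R_t\asymp\delta$ for any polynomial time (Theorem \ref{thmvar}).
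\item With probability tending to one, $|\mu_t-Z_{\tau_t}|\le n^{-2/3}$ as long as $\tau_t\le c\log n$, and under confinement as long as $\tau_t\le n^{1/3}$ (Theorem \ref{thmlang}). The error is smaller than the thermal fluctuation $n^{-1/2}$ of a single coordinate.
\item Suppose that confinement holds and $v_0$ is uniform on $\Gamma$. At a random time $t_*\le n^3$ the barycenter is an approximate sample of $\pi$, if $\mathcal L$ has spectral gap at least $n^{-1/3}$. With no gap assumption, for large $\beta$ the particles are approximate second-order critical points. This gives global optimization with $O(\sqrt d)$ particles when all such points are nearly optimal (Theorem \ref{thmeq} and Corollary \ref{coropt}).
\end{itemize}

Let us compare with earlier work. Global convergence of the mean-field equation is proved in Ref.~\cite{FKR} in Euclidean space and in Ref.~\cite{HKP} for an intrinsic model on manifolds. Uniform-in-time propagation of chaos for small noise is proved in Ref.~\cite{GHKV}. The temperature found here depends on $N$, so that no mean-field equation contains it. Favorable dependence on the dimension has been obtained for anisotropic CBO with additively separable costs \cite{BRV}, and Ref.~\cite{FR} treats costs that become separable after an estimated change of coordinates. We need no separability. Closest in spirit is Ref.~\cite{RKGF}, which writes the consensus point of a discrete scheme as a perturbed gradient descent for $\alpha\gtrsim d\log d$. There the perturbation is bounded in norm, but its law is not identified. Derivative-free particle systems have also been designed specifically for sampling \cite{GHLS,CHSV,PSV}. In Ref.~\cite{PSV} the gradient arises, as it does here, by averaging over a fast local cloud, but the size of the cloud and the temperature are imposed by hand. In \eqref{cbo} the dynamics produces both. To our knowledge, a Langevin limit for \eqref{cbo} is new. The role of population size as an inverse temperature is familiar in population genetics \cite{SH}.

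The proofs use several known ideas: correctors \cite{PStV}, the removal of a small error by a feedback drift and Girsanov's theorem \cite{HMS}, time-averaged Fisher information as a measure of stationarity \cite{BCESZ}, and conditioning on a Gaussian observation, as in stochastic localization \cite{Eldan}. That Langevin dynamics reaches second-order critical points at sufficiently low temperature goes back to Ref.~\cite{ZLC}.

The paper is organized as follows. Section \ref{sec:eff} derives the effective dynamics of the barycenter and of the variance. Section \ref{sec:lang} proves the Langevin limit, and Section \ref{sec:opt} treats sampling and optimization.

\section{Effective dynamics}\label{sec:eff}

The following two assumptions are in force throughout the paper. The constants $K,L\ge1$ do not depend on $d$. The norm of a multilinear form is its supremum over unit vectors.

\begin{assu}\label{as1}
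The hypersurface $\Gamma$ is smooth, connected, compact and without boundary. The functions $\gamma$ and $\EE\circ\Pi$ are smooth on $\OG=\{|\gamma|<1/K\}$, and they and their derivatives up to order five are bounded there by $K$.
\end{assu}

\begin{assu}\label{as2}
We have $\lambda=1$, $\sqrt n/L\le N\le L\sqrt n$ and $0\le\alpha\le L\sqrt n$. The numbers $\sigma$ and $\delta$ are given by \eqref{regime} with a fixed $\eps\in(0,\eps_0]$, where $\eps_0$ is a small universal constant. The initial data are
\[
V^i_0=\Pi(v_0+\sqrt\delta\,\xi^i),
\]
where $v_0\in\Gamma$ is deterministic or random and, given $v_0$, the $\xi^i$ are independent uniform unit tangent vectors at $v_0$. The initial data are independent of the Brownian motions.
\end{assu}

Only the values of $\EE$ on $\Gamma$ enter \eqref{cbo}, so we replace $\EE$ by $\EE\circ\Pi$. On $\OG$ we then have
\[
\nabla\EE\cdot\nu=0,\qquad\nabla^2\gamma\,\nu=0,\qquad\nu\circ\Pi=\nu.
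\]
On $\Gamma$, the Riemannian gradient and Hessian of $\EE$ are $\nabla\EE$ and $P\nabla^2\EE P$.

Fix $p\ge3$, put $x_i=V^i-\mu$, and define the stopping time
\begin{equation}\label{stop}
\Theta=n^p\wedge\inf\Big\{t:\ R_t\notin(n^{-1+\eps},n^{-1+3\eps})\ \text{ or }\ \max_i|x_i|^2\ge2R_t\Big\}.
\end{equation}
Constants $c,C$ depend only on $K,L,\eps,p$, and $n$ is large in terms of these. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. We write $X\lesssim n^a$, or $X=\OO(n^a)$, if w.o.p.
\[
|X|\le n^{a+C_0\eps}\quad\text{for all }t\le\Theta\text{ and all particle indices},
\]
where $C_0$ is a universal constant. Finitely many such constants occur, and $\eps_0$ is chosen so that $C_0\eps_0<1/100$ for each of them.

For a martingale $\int F\,dB$, with $B=(B^1,\dots,B^N)$, we call the Hilbert--Schmidt norm $\|F\|_\HS$ its \emph{size} and the operator norm $\|F\|$ its \emph{directional size}. The rate of covariation of a scalar martingale with a vector martingale is at most the product of their directional sizes. Martingale increments are always estimated by Lemma \ref{lemmart} in the Appendix.

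A \emph{field} is a tensor-valued function on $\OG$ that is bounded by $C$ together with its first two derivatives. Fields written without an argument are evaluated at $\mu_t$. Besides $\gamma,\nu,P,H$ we use the fields
\[
u=\nabla\EE,\qquad Q=\nabla^2\EE,\qquad S=\nabla^2\gamma,\qquad J=\nabla\Pi=P-\gamma S.
\]
The traceless part of a matrix is $A^\circ=A-\frac{\tr A}{d}I$. Contracting a multilinear form with a matrix costs at most the trace norm $\|\cdot\|_1$ of that matrix. A bar denotes the average over the particle index.

\subsection{A priori estimates for the interacting particle system \eqref{cbo}}

Write $\nu_i=\nu(V^i)$, $P_i=P(V^i)$, $r_i=|V^i-m|$, and
\[
g=m-\mu=\ov{(Nw_i-1)x_i},\qquad D_i=|x_i|^2-R,\qquad\phi_i=\nu_i\cdot(V^i-m)-\omega H(V^i)r_i^2.
\]
With $f_i=\phi_i\nu_i$ and $dM_i=\sigma r_iP_idB^i$, the system becomes
\begin{equation}\label{sys}
dx_i=(-x_i+f_i-\ov f)dt+dM_i-d\ov M,\qquad d\mu=(g+\ov f)dt+d\ov M.
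\end{equation}
Setting $\Sigma_i=\sigma^2r_i^2P_i$, we have the covariations
\begin{equation}\label{cov}
\frac{d\la x_i,x_k\ra}{dt}=\mathbf 1_{i=k}\Sigma_i-\frac{\Sigma_i+\Sigma_k-\ov\Sigma}{N},\qquad
\frac{d\la\mu,x_i\ra}{dt}=\frac{\Sigma_i-\ov\Sigma}{N},\qquad
\frac{d\la\mu,\mu\ra}{dt}=\frac{\ov\Sigma}{N}.
\end{equation}
Since $\gamma$ vanishes at every particle, Taylor's formula gives $|\nu_k\cdot(V^i-V^k)|\le K|V^i-V^k|^2$ before $\Theta$. Therefore
\begin{equation}\label{crude}
x_i,\ r_i,\ g\lesssim n^{-1/2},\qquad \nu_k\cdot x_i,\ \nu\cdot x_i,\ \gamma,\ \phi_i\lesssim n^{-1}.
\end{equation}
Thus $M_i$ has size $\OO(n^{-1/2})$ and directional size $\OO(n^{-1})$. Averaging martingales driven by different $B^i$ gains a factor $N^{-1/2}\asymp n^{-1/4}$, so the corresponding values for $\ov M$ are $\OO(n^{-3/4})$ and $\OO(n^{-5/4})$.

The first lemma says that the $x_i$ behave like independent random directions of nearly equal length.

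\begin{lemma}\label{lemshape}
Let $A$ be a field of symmetric $j$-linear forms, where $j\in\{1,2,3\}$ and $\tr A=0$ if $j=2$. Then
\begin{equation}\label{forms}
A[x_i^j]:=A[x_i,\dots,x_i]\lesssim n^{-(j+1)/2}.
\end{equation}
Moreover,
\begin{gather}
\|\ov{x_ix_i^T}\|\lesssim n^{-3/2},\qquad|\ov{c_ix_i}|\le\OO(n^{-3/4})\max_i|c_i|\quad\text{for all }c_1,\dots,c_N\in\RR,\label{gram}\\
Nw_i-1\lesssim n^{-1/2},\qquad g\lesssim n^{-5/4},\qquad r_i^2-|x_i|^2\lesssim n^{-2},\qquad D_i\lesssim n^{-5/4}.\label{fine}
\end{gather}
In particular, w.o.p. $\max_i|x_i|^2<2R$ on $[0,\Theta]$.
\end{lemma}

\begin{proof}
\step{1} We check the initial data, conditionally on $v_0$. With $z_i=\sqrt\delta\,\xi^i$ we have $x_i=z_i-\ov z+O(\delta)$. A $1$-Lipschitz function on a product of spheres $\mathbb S^{n-1}$, with the Euclidean product metric, deviates from its mean by more than $a$ with probability at most $2e^{-cna^2}$ \cite[Chapter 5]{BGL}. Since $\BE|\ov z|^2=\delta/N$, this gives
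\begin{equation}\label{init}
\mu_0-v_0\lesssim n^{-3/4}.
\end{equation}
The function $A(v_0)[(z_i-\ov z)^j]$ of $(\xi^1,\dots,\xi^N)$ has Lipschitz constant at most $C\delta^{j/2}$. Its mean is zero for odd $j$, and $O(\delta/n)$ for $j=2$. Hence \eqref{forms} holds at $t=0$. In the same way, at $t=0$ we have $x_i\cdot x_k=\delta\mathbf 1_{i=k}+\OO(n^{-3/2})$, and w.o.p. $R_0=\delta(1+o(1))$ and $\Theta>0$.

\step{2} Put $s_i=(1-\frac2N)r_i^2+\frac1N\ov{r^2}$. By \eqref{cov}, the matrix $d\la x_i,x_i\ra/dt$ has trace $2\omega s_i$ and differs from $\sigma^2s_iI$ by $\OO(n^{-2})$ in trace norm. The other matrices in \eqref{cov} have trace norm $\OO(n^{-3/2})$. It\^o's formula shows that $A[x_i^j]$ has drift
\begin{equation}\label{formdrift}
-jA[x_i^j]+jA[x_i^{j-1},f_i-\ov f]+\binom j2\sigma^2s_i(\tr A)[x_i^{j-2}]+\OO(n^{-j/2})\big(|g|+n^{-1}\big),
\end{equation}
where the third term is absent for $j=1$. Its martingale part has size $\OO(n^{-(j+1)/2})$.

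For $j=1$, all terms of \eqref{formdrift} but the first are $\OO(n^{-1})$ by \eqref{crude}, and Lemma \ref{lemmart} gives \eqref{forms}. Taking $A=u$ we find $\EE(V^i)-\EE(\mu)\lesssim n^{-1}$. Hence $Nw_i-1\lesssim n^{-1/2}$ and $g\lesssim n^{-1}$.

For $j=2$, the case $j=1$ applied to the field $A\nu$ gives
\[
A[x_i,f_k]=\phi_k\big(A[x_i,\nu]+\OO(n^{-1})\big)\lesssim n^{-2}.
\]
For $j=3$ we apply the case $j=1$ to the field $d^{-1}\tr A$. In both cases we obtain
\begin{equation}\label{formdrift2}
\text{drift of }A[x_i^j]=-jA[x_i^j]+\OO(n^{-2}),\qquad j=2,3,
\end{equation}
and \eqref{forms} follows from Lemma \ref{lemmart}.

\step{3} For $i\ne k$, the product $x_i\cdot x_k$ has drift $-2x_i\cdot x_k+\OO(n^{-3/2})$ and a martingale part of size $\OO(n^{-3/2})$. Hence $x_i\cdot x_k\lesssim n^{-3/2}$, and $\sum_k|x_i\cdot x_k|\lesssim n^{-1}$. The Gram matrix of the $x_i$ therefore has norm $\OO(n^{-1})$. This is the first bound in \eqref{gram}, and the second follows by Cauchy--Schwarz. Consequently
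\[
g\lesssim n^{-5/4},\qquad g\cdot x_i=\frac1N\sum_k(Nw_k-1)\,x_k\cdot x_i\lesssim n^{-2}.
\]
Since $r_i=|x_i-g|$, we get $r_i^2-|x_i|^2\lesssim n^{-2}$.

\step{4} We have
\begin{equation}\label{radius}
d|x_i|^2=\big(-2|x_i|^2+2x_i\cdot(f_i-\ov f)+2\omega s_i\big)dt+2x_i\cdot(dM_i-d\ov M).
\end{equation}
Here $x_i\cdot f_k\lesssim n^{-2}$ and $s_i-\ov s=(1-\frac2N)(D_i-2g\cdot x_i)$. Subtracting the average gives
\begin{equation}\label{Deq}
dD_i=\big(-\kappa_ND_i+\OO(n^{-2})\big)dt+2x_i\cdot dM_i+\big(\text{martingale of size }\OO(n^{-7/4})\big),
\end{equation}
where $\kappa_N=2-2\omega(1-\frac2N)=\frac2N(1+O(n^{-1/2}))$. Lemma \ref{lemmart} yields
\[
D_i=\OO\big(n^{-3/2}+Nn^{-2}+\sqrt N\,n^{-3/2}\big)\lesssim n^{-5/4}.
\]
The last assertion holds because $R\ge n^{-1}$.
\end{proof}

We record two consequences of \eqref{fine}:
\begin{equation}\label{Sigma}
\|\Sigma_i-\sigma^2RP\|\lesssim n^{-9/4},\qquad\|\Sigma_i-\ov\Sigma\|_1\lesssim n^{-5/4}.
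\end{equation}
Next we show that the two terms of $\phi_i$ cancel to leading order. What remains is the source of the mean curvature in \eqref{varlaw}.

\begin{lemma}\label{lemnormal}
Let $q_i^\circ=S^\circ[x_i^2]$. Then $\phi_i\lesssim n^{-5/4}$ and
\begin{equation}\label{work}
\ov{x_i\cdot f_i}=HR\,\ov{q^\circ}-\frac{H^2R^2}{N}-\frac{H^2}{4}\ov{D^2}+\OO(n^{-11/4}),\qquad
|\ov{q^\circ}|\le e^{-2t}\OO(n^{-3/2})+\OO(n^{-7/4}).
\end{equation}
\end{lemma}

\begin{proof}
Put $q_i=S[x_i^2]=H|x_i|^2+q_i^\circ+\OO(n^{-2})$, and note that $q_i^\circ\lesssim n^{-3/2}$. We expand $\gamma(V^i)=0$ and $\psi_i:=\nu_i\cdot x_i$ around $\mu$. By \eqref{forms} the cubic terms are $\OO(n^{-2})$, so that
\[
0=\gamma+\nu\cdot x_i+\tfrac12q_i+\OO(n^{-2}),\qquad\psi_i=\nu\cdot x_i+q_i+\OO(n^{-2}).
\]
Since $\ov x=0$, it follows that
\[
\nu\cdot x_i=\tfrac12(\ov q-q_i)+\OO(n^{-2})\lesssim n^{-5/4},\qquad\psi_i=\tfrac12(q_i+\ov q)+\OO(n^{-2}).
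\]
Hence $\nu_k\cdot g=\ov{(Nw_i-1)\nu\cdot x_i}+(\nu_k-\nu)\cdot g\lesssim n^{-7/4}$. Also $H(V^i)=H+\OO(n^{-1})$, by \eqref{forms} for the field $\nabla H$. Therefore
\[
\phi_i=\tfrac12(q_i+\ov q)-\omega H|x_i|^2+\OO(n^{-7/4}).
\]
Using $\omega=1+1/N+O(1/n)$, we obtain
\begin{align*}
\ov\phi&=\ov{q^\circ}-HR/N+\OO(n^{-7/4}),&\phi_i-\ov\phi&=-\tfrac12HD_i+\OO(n^{-3/2}),\\
\ov\psi&=HR+\OO(n^{-3/2}),&\psi_i-\ov\psi&=\tfrac12HD_i+\OO(n^{-3/2}).
\end{align*}
This bounds $\phi_i$, and it gives the formula for $\ov{x_i\cdot f_i}=\ov{\phi_i\psi_i}$. Finally, $\ov{q^\circ}$ has drift $-2\ov{q^\circ}+\OO(n^{-2})$ by \eqref{formdrift2}. Its martingale part is $2\,\ov{S^\circ x_i\cdot dM_i}+\ov{(\nabla S^\circ[d\ov M])[x_i^2]}$, of size $\OO(n^{-7/4})$. Lemma \ref{lemmart} concludes the proof.
\end{proof}

\subsection{Effective dynamic for the barycenter}

Before $\Theta$ we have $n^{-3/2}\le\dot\tau\lesssim n^{-3/2}$, so a unit of the clock lasts at most $n^{3/2}$. This motivates the following definition.

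\begin{definition}[Negligible process]
A process $X$ is negligible if $X_t-X_s\lesssim n^{-3/4}$, uniformly over $0\le s\le t\le\Theta$ with $t-s\le n^{3/2}$. We write $dX\equiv dX'$ if $X-X'$ is negligible.
\end{definition}

Three kinds of processes are negligible: those that are $\OO(n^{-3/4})$, time integrals of terms that are $\OO(n^{-9/4})$, and martingales of size $\OO(n^{-3/2})$. The next two lemmas provide further ones. In both, $A$ is a matrix field with $A\nu=0$ on $\OG$, and $y_i=Ax_i$.

\begin{lemma}\label{lemtan}
We have
\begin{equation}\label{yeq}
dy_i=\big(-y_i+\OO(n^{-7/4})\big)dt+A(dM_i-d\ov M)+d\widetilde M_i,
\end{equation}
where $\widetilde M_i$ has size $\OO(n^{-5/4})$ and directional size $\OO(n^{-7/4})$. Moreover, $\ov{a_iy_i}\,dt\equiv0$ for any scalar processes $a_i\lesssim n^{-5/4}$.
\end{lemma}

\begin{proof}
Apply It\^o's formula, and set $d\widetilde M_i=(\nabla A[d\ov M])x_i$. Three kinds of drift terms appear besides $-y_i$. First, $Af_k=\phi_kA(\nu_k-\nu)\lesssim n^{-7/4}$. Second, the drift of $A(\mu_t)$ is $\OO(n^{-5/4})$, and it multiplies $x_i$. Third, the covariation of $A(\mu_t)$ with $x_i$ is at most $C\|\Sigma_i-\ov\Sigma\|_1/N\lesssim n^{-7/4}$. This proves \eqref{yeq}.

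By \eqref{yeq}, the matrix $\mathsf C=\ov{y_iy_i^T}$ has drift $-2\mathsf C$ up to $\OO(n^{-2})$ in operator norm. Since $\ov y=0$, its martingale part is $\ov{(A\,dM_i+d\widetilde M_i)y_i^T}$ plus the transpose, which has size $\OO(n^{-5/4})$. For $t-s\le n^{3/2}$ we deduce
\[
\Big\|\int_s^t\mathsf C\Big\|=\OO\big(n^{-1}+n^{3/2}n^{-2}+n^{3/4}n^{-5/4}\big)\lesssim n^{-1/2}.
\]
By Cauchy--Schwarz, simultaneously for all unit vectors $e$,
\[
\Big|e\cdot\int_s^t\ov{a_iy_i}\Big|\le\sup|a_i|\,\sqrt{t-s}\,\Big(\int_s^te\cdot\mathsf Ce\Big)^{1/2}\lesssim n^{-5/4+3/4-1/4}=n^{-3/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemav}
Let $c_i\lesssim n^{-1/2}$ be scalar processes with
\[
dc_i=\big(-\kappa c_i+a+\OO(n^{-5/4})\big)dt+d\mathcal N_i,
\]
where $\kappa\in[0,2]$ is a constant, the process $a$ does not depend on $i$, and $\mathcal N_i$ is a martingale. Let $X=\ov{c_iy_i}$, and let $\mathcal M$ be its martingale part. Then
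\begin{equation}\label{corrector}
(1+\kappa)X\,dt\equiv\ov{d\la c_i,y_i\ra}+d\mathcal M.
\end{equation}
Furthermore, $X\,dt\equiv0$ for each of the three families
\begin{equation}\label{families}
c_i=\sqrt n\,D_i,\qquad c_i=\sqrt n\,Q^\circ[x_i^2],\qquad c_i=n(u\cdot x_i)^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{yeq} and $\ov y=0$,
\begin{equation}\label{Xeq}
dX=\big(-(1+\kappa)X+\ov{a_iy_i}+\OO(n^{-9/4})\big)dt+\ov{d\la c_i,y_i\ra}+d\mathcal M
\end{equation}
with $a_i\lesssim n^{-5/4}$. Since $X\lesssim n^{-5/4}$ by \eqref{gram}, Lemma \ref{lemtan} gives \eqref{corrector}.

The first two families in \eqref{families} satisfy the hypotheses with $\kappa=\kappa_N$ and $\kappa=2$, by \eqref{Deq} and \eqref{formdrift2}. For the third we use \eqref{yeq} for the row matrix $u^T$. Together with \eqref{Sigma}, it gives
\begin{equation}\label{uqv}
\frac{d\la u\cdot x_i\ra}{dt}=\sigma^2R|u|^2+\OO(n^{-9/4}).
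\end{equation}
The hypotheses thus hold with $\kappa=2$ and $a=n\sigma^2R|u|^2$.

In all three cases $c_i\lesssim n^{-3/4}$, and
\[
d\mathcal N_i=\mathsf Bx_i\cdot dM_i+\big(\text{martingale of size }\OO(n^{-5/4})\big),\qquad\mathsf Bx_i\lesssim1,
\]
where $\mathsf B$ equals $2\sqrt nI$, $2\sqrt nQ^\circ$ and $2nuu^T$ respectively. The martingale part of $y_i$ is $A\,dM_i$ up to directional size $\OO(n^{-5/4})$. Using \eqref{Sigma}, we find
\[
\frac{d\la c_i,y_i\ra}{dt}=A\Sigma_i\mathsf Bx_i+\OO(n^{-9/4})=\sigma^2RAP\mathsf Bx_i+\OO(n^{-9/4}).
\]
The average of the main term vanishes, because $\ov x=0$. Finally, each term of
\[
d\mathcal M=\ov{y_i\,d\mathcal N_i}+\ov{c_iA\,dM_i}-\ov c\,A\,d\ov M+\ov{c_i\,d\widetilde M_i}
\]
has size $\OO(n^{-3/2})$. Hence the right-hand side of \eqref{corrector} is negligible.
\end{proof}

The following theorem identifies the motion of $Y_t=\Pi(\mu_t)\in\Gamma$. Note that $Y-\mu\lesssim n^{-1}$ by \eqref{crude}.

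\begin{theorem}\label{thmbar}
Let Assumptions \ref{as1} and \ref{as2} hold, and put $b=-\beta\nabla\EE-H\nu$. On an extension of the probability space there is a Brownian motion $W$ in $\RR^d$, relative to the time-changed filtration, such that
\[
dY_t\equiv b(Y_t)\,d\tau_t+\sqrt{2/n}\,P(Y_t)\,dW_{\tau_t}.
\]
\end{theorem}

\begin{proof}
It\^o's formula gives
\[
dY=Jg\,dt+J\ov f\,dt+\frac1{2N}\nabla^2\Pi[\ov\Sigma]\,dt+J\,d\ov M.
\]
We treat these terms in four steps.

\step{1} Since $J\nu=0$ and $\phi_i\lesssim n^{-5/4}$, we have
\[
J\ov f=\ov{\phi_iJ(\nu_i-\nu)}=\ov{\phi_iJSx_i}+\OO(n^{-9/4}).
\]
Lemma \ref{lemtan} with $A=JS$ gives $J\ov f\,dt\equiv0$. Next, $\|\ov\Sigma-\sigma^2RI\|_1\lesssim n^{-2}$ because $\ov{r^2}=R+|g|^2$, and $\Delta\Pi=-nH\nu-n\gamma\nabla H$. Hence
\[
\frac1{2N}\nabla^2\Pi[\ov\Sigma]=-H\nu\,\dot\tau+\OO(n^{-5/2}).
\]

\step{2} From now on let $c_i=\alpha u\cdot x_i$, $y_i=Jx_i$ and $X=\ov{c_iy_i}$. Put $e_i=\alpha\big(\EE(V^i)-\ov{\EE(V^k)}\big)$. Taylor's formula and \eqref{forms} give
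\[
e_i=c_i+\frac\alpha2\Big(\frac{\tr Q}{d}D_i+Q^\circ[x_i^2]-\ov{Q^\circ[x_k^2]}\Big)+\OO(n^{-3/2})=c_i+\OO(n^{-3/4}).
\]
We have $Nw_i=e^{-e_i}/\ov{e^{-e_k}}$, and the denominator is $1+\OO(n^{-1})$. So, for some $a\lesssim n^{-1}$ that does not depend on $i$,
\begin{equation}\label{weights}
Nw_i-1=a-c_i-\frac{\alpha\tr Q}{2d}D_i-\frac\alpha2Q^\circ[x_i^2]+\frac12c_i^2+\OO(n^{-5/4}).
\end{equation}
Insert this into $Jg=\ov{(Nw_i-1)y_i}$. The term $a$ drops out, and the remainder is negligible by Lemma \ref{lemtan}. The three quadratic terms are negligible by Lemma \ref{lemav}, with $A=\frac{\tr Q}{d}J$ for the first and $A=J$ for the others. Therefore $Jg\,dt\equiv-X\,dt$.

\step{3} By \eqref{yeq} for $u^T$, the family $c_i$ satisfies the hypotheses of Lemma \ref{lemav} with $\kappa=1$. Since $J\nu_i$ and $\nu_i\cdot u$ are $\OO(n^{-1/2})$, we have $JP_iu=u+\OO(n^{-1})$. By \eqref{cov} and \eqref{yeq},
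\begin{equation}\label{bracket}
\frac{\ov{d\la c_i,y_i\ra}}{dt}=\alpha\Big(1-\frac1N\Big)J\ov\Sigma u+\OO(n^{-9/4})=2\beta\dot\tau\,u+\OO(n^{-9/4}),
\end{equation}
where we used the identity $\alpha(1-\frac1N)\sigma^2R=2\beta\dot\tau$. With \eqref{corrector} and the previous steps, this gives
\[
dY\equiv b(Y)\,d\tau+J\,d\ov M-\tfrac12d\mathcal M.
\]

\step{4} The martingale $\mathcal M$ is too large to be discarded, but it hardly changes the covariance of the noise. Since $\ov c=0$ and $\ov y=0$, equation \eqref{yeq} gives
\[
d\mathcal M=\ov{(c_iJ+\alpha y_iu^T)\,dM_i}
\]
up to size $\OO(n^{-7/4})$. Moreover $\|JP_i-P\|_\HS$ and $P_iu-u$ are $\OO(n^{-1/2})$, and $\sigma r_i/\sqrt N\lesssim n^{-5/4}$. Thus, again up to martingales of size $\OO(n^{-7/4})$,
\begin{equation}\label{Mform}
d\mathcal M=\frac\sigma N\sum_ir_i\big(c_iP+\alpha Px_iu^T\big)dB^i,\qquad J\,d\ov M=\frac\sigma N\sum_ir_iP\,dB^i.
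\end{equation}
Hence $J\,d\ov M-\frac12d\mathcal M\equiv d\widehat M$, where
\[
d\widehat M=\frac\sigma N\sum_ir_iF_i\,dB^i,\qquad F_i=\Big(1-\frac{c_i}2\Big)P-\frac\alpha2Px_iu^T.
\]
Put $\theta_i=r_i^2/R=1+\OO(n^{-1/4})$. The covariance rate of $\widehat M$ is $\frac2n\dot\tau(P+\mathsf E)$, with
\[
\mathsf E=\Big(\ov{\theta_i(1-c_i/2)^2}-1\Big)P-\frac\alpha2(zu^T+uz^T)+\frac{\alpha^2|u|^2}{4}P\,\ov{\theta_ix_ix_i^T}\,P,\qquad z=P\,\ov{\theta_i(1-c_i/2)x_i}.
\]
The scalar in the first term is $\OO(n^{-3/4})$, since $\ov\theta=1+|g|^2/R$ and $\ov c=0$. By \eqref{gram}, $z\lesssim n^{-3/4}$. The matrix $\ov{\theta_ix_ix_i^T}$ is nonnegative, with norm $\OO(n^{-3/2})$ and trace $\OO(n^{-1})$, so its Hilbert--Schmidt norm is $\OO(n^{-5/4})$. Altogether
\[
\mathsf E=P\mathsf EP,\qquad\|\mathsf E\|_\HS\lesssim n^{-1/4}.
\]
Let $B^0$ be an independent scalar Brownian motion, and define
\[
dW_{\tau_t}=\sqrt{n/2}\,(I+\mathsf E)^{-1/2}d\widehat M+\sqrt{\dot\tau}\,\nu\,dB^0.
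\]
We use this formula until $\Theta$, or until $\|\mathsf E\|\ge1/2$, which w.o.p. does not occur first. Afterwards we continue $W$ with independent Brownian increments. The covariance rate is $\dot\tau I$, so $W$ is a Brownian motion by L\'evy's theorem. The difference
\[
d\widehat M-\sqrt{2/n}\,P\,dW_{\tau_t}=\big(I-(I+\mathsf E)^{-1/2}\big)d\widehat M
\]
has size $\OO(n^{-1/4}n^{-5/4})$, so it is negligible. Since $P(\mu)=P(Y)$, the proof is complete.
\end{proof}

\subsection{Effective dynamic for the variance}

It remains to show that $\Theta$ is large. With $G$ as in \eqref{varlaw}, the confinement condition is
\begin{equation}\label{conf}
G(v)=\frac{\alpha^2}{n}|\nabla\EE(v)|^2-\Big(1+\frac{N^2}{2n}\Big)H(v)^2\le-\frac1L\qquad\text{for all }v\in\Gamma.
\end{equation}

\begin{theorem}\label{thmvar}
Under Assumptions \ref{as1} and \ref{as2}, the following statements hold w.o.p.
\begin{enumerate}
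\item For all $s\le t\le\Theta$ with $\tau_t-\tau_s\le1$,
\begin{equation}\label{logR}
\Big|\log\frac{R_t}{R_s}-2\int_s^t\Big(\frac\delta R+G(Y)\Big)d\tau\Big|\le n^{-\eps/4}.
\end{equation}
\item $\tau_\Theta>c\log n$.
\item If \eqref{conf} holds, then $\Theta=n^p$, $\tau_{n^3}>n^{3/2}$, and $\delta/C\le R_t\le C\delta$ for all $t\le n^p$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{1} Average \eqref{radius}, using $\ov s=(1-\frac1N)(R+|g|^2)$ and $\omega(1-\frac1N)=1+\frac\delta N$. The leading terms cancel, and
\begin{equation}\label{Req}
dR=2\Big(\frac{\delta R}{N}+\Big(1+\frac\delta N\Big)|g|^2+\ov{x_i\cdot f_i}\Big)dt+2\,\ov{x_i\cdot dM_i}.
\end{equation}
By Lemmas \ref{lemshape} and \ref{lemnormal}, the drift is $\OO(n^{-5/2})$, and the martingale has size $\OO(n^{-7/4})$.

Call a subinterval of $[0,\Theta]$ of length $n$ a block, and let $\av$ denote the time average over a block. By \eqref{Req} and \eqref{sys}, on a block $R$ varies by $\OO(n^{-5/4})$ and $\mu$ varies by $\OO(n^{-1/4})$. In the next step, $R$, $u$ and $H$ may therefore be evaluated at any time of the block.

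\step{2} Suppose that $d\Xi=(-\kappa\Xi+a)dt+d\mathcal N$, where $|\Xi|$, $|a|$ and the size of $\mathcal N$ are $\OO(\mathsf x)$, $\OO(\mathsf a)$ and $\OO(\mathsf m)$. It\^o's formula for $|\Xi|^2$ gives, uniformly over blocks,
\begin{equation}\label{balance}
2\kappa\av|\Xi|^2=\av\frac{d\la\mathcal N\ra}{dt}+\OO\Big(\frac{\mathsf x^2}{n}+\mathsf x\mathsf a+\frac{\mathsf x\mathsf m}{\sqrt n}\Big).
\end{equation}
We apply this three times, recalling that $\sigma^2=\frac2n(1+O(n^{-1/2}))$.

For $D_i$, equation \eqref{Deq} gives $\kappa=\kappa_N$ and $(\mathsf x,\mathsf a,\mathsf m)=(n^{-5/4},n^{-2},n^{-3/2})$. The rate of quadratic variation is $4\sigma^2R^2+\OO(n^{-13/4})$. Hence
\begin{equation}\label{avD}
\av D_i^2=\frac{2NR^2}{n}+\OO(n^{-11/4}).
\end{equation}

For $c_i=\alpha u\cdot x_i$, we have $\kappa=1$ and $(\mathsf x,\mathsf a,\mathsf m)=(n^{-1/2},n^{-5/4},n^{-1/2})$. By \eqref{uqv},
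\[
\av c_i^2=\frac{\alpha^2R|u|^2}{n}+\OO(n^{-5/4}).
\]

For $X=\ov{c_iJx_i}$, equations \eqref{Xeq} and \eqref{bracket} give $\kappa=2$ and $(\mathsf x,\mathsf a,\mathsf m)=(n^{-5/4},n^{-3/2},n^{-5/4})$. By \eqref{Mform},
\[
\frac{d\la\mathcal M\ra}{dt}=\frac{2R}{nN}\big(n\,\ov{c^2}+\alpha^2R|u|^2\big)+\OO(n^{-11/4}).
\]
Moreover $g=-X+\OO(n^{-3/2})$, by \eqref{weights}, \eqref{gram} and $x_i-Jx_i\lesssim n^{-1}$. We conclude that
\begin{equation}\label{avg}
\av|g|^2=\av|X|^2+\OO(n^{-11/4})=\frac{\alpha^2R^2|u|^2}{nN}+\OO(n^{-11/4}).
\end{equation}

\step{3} By \eqref{work}, \eqref{avD} and \eqref{avg}, the block average of the drift in \eqref{Req} is
\[
\frac{2R}{N}\big(\delta+RG(Y)\big)+\OO(n^{-11/4}).
\]
Hence the drift divided by $R$ has the same block average as $2(\delta/R+G(Y))\dot\tau$, up to $\OO(n^{-7/4})$. An interval with $\tau_t-\tau_s\le1$ has length at most $n^{3/2}$. Its complete blocks contribute an error $\OO(n^{-1/4})$, and the remaining piece contributes $\OO(n^{-1/2})$.

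Before $\Theta$ we have $|x_i|^2\le2R$ and $r_i^2\le8R$. The quadratic variation of the martingale part of $\log R$ is therefore at most
\[
\frac{C\,dt}{nN}\le\frac{C\,d\tau}{nR}\le Cn^{-\eps}d\tau.
\]
This also bounds the It\^o correction. Applying Lemma \ref{lemmart} in the clock $\tau$ proves \eqref{logR}.

\step{4} Let $C_1\ge1$ bound $|G|$, and recall that $R_0=\delta(1+o(1))$. We apply \eqref{logR} to consecutive unit intervals of the clock. While $R\le\delta/(C_1+1)$, the integrand is at least $1$, so $\log R$ cannot drop by more than $n^{-\eps/4}$. Hence $R\ge\delta/C$ on $[0,\Theta]$. While $R\ge2\delta$, the integrand is at most $C_1+1$. Hence $R_t\le C\delta e^{C\tau_t}$.

By Lemma \ref{lemshape}, two possibilities remain. Either $R_\Theta=n^\eps\delta$, which forces $\tau_\Theta>c\log n$, or $\Theta=n^p$, in which case $\tau_\Theta\ge\tau_{n^3}>n^{3/2}$. Under \eqref{conf}, the integrand is at most $-1/(2L)$ while $R\ge2L\delta$. Then $R\le C\delta$ on $[0,\Theta]$, which excludes the first possibility.
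\end{proof}

\section{Langevin limit}\label{sec:lang}

Combining Theorem \ref{thmbar} with Gronwall's inequality would lose a factor exponential in $\tau$. Instead we steer a Langevin diffusion towards $Y$ by a drift that is too small to be detected statistically. Set $\eta=n^{-7/10}$.

\begin{lemma}\label{lemctrl}
There is a process $\widetilde Z$ on $\Gamma$ with $\widetilde Z_0=v_0$ and
\begin{equation}\label{ctrl}
d\widetilde Z_\tau=\big(b(\widetilde Z_\tau)+\mathsf u_\tau\big)d\tau+\sqrt{2/n}\,P(\widetilde Z_\tau)dW_\tau,
\end{equation}
where $\mathsf u$ is adapted and tangent at $\widetilde Z$, with $|\mathsf u_\tau|\le C\eta$, such that w.o.p.
\[
|\mu_t-\widetilde Z_{\tau_t}|\le n^{-2/3}\qquad\text{for all }t\le\Theta.
\]
\end{lemma}

\begin{proof}
In this proof we index $Y$ by the clock $\tau$. Let $\Lambda\ge1$ be a constant with $\Lambda\ge4\sup_{\OG}\|\nabla b\|$. Put $\Xi=Y-\widetilde Z$, and let $\zeta$ be the minimum of $\tau_\Theta$ and the first time that $|\Xi|\ge\eta$. Define
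\[
\mathsf u_\tau=\Lambda P(\widetilde Z_\tau)\Xi_\tau\quad\text{for }\tau<\zeta,\qquad\mathsf u_\tau=0\quad\text{for }\tau\ge\zeta.
\]
The coefficients are Lipschitz and the control is tangent, so \eqref{ctrl} has a unique solution, which stays on $\Gamma$.

Since $Y$ and $\widetilde Z$ both lie on $\Gamma$, we have $|\Xi-P(\widetilde Z)\Xi|\le K|\Xi|^2$. By Theorem \ref{thmbar}, before $\zeta$,
\[
d\Xi=(-\Lambda\Xi+a)d\tau+d\mathcal R,\qquad|a|\le\Lambda\eta/4+\Lambda K\eta^2.
\]
Here $\mathcal R$ is the sum of a negligible process and of the martingale $\sqrt{2/n}\int(P(Y)-P(\widetilde Z))dW$. The latter has size at most $C\eta/\sqrt n$, because $P(Y)-P(\widetilde Z)$ has rank at most two. The increments of $\mathcal R$ over intervals of length at most one are thus $\OO(n^{-3/4})$. Integrating by parts as in \eqref{ibp} gives
\[
\int_0^\tau e^{-\Lambda(\tau-s)}d\mathcal R_s\lesssim n^{-3/4}.
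\]
Also $\Xi_0\lesssim n^{-3/4}$ by \eqref{init}. Duhamel's formula now shows that w.o.p.
\[
|\Xi_\tau|\le\eta/4+K\eta^2+\OO(n^{-3/4})<\eta\qquad\text{for all }\tau\le\zeta.
\]
Hence $\zeta=\tau_\Theta$, and the claim follows from $Y-\mu\lesssim n^{-1}$.
\end{proof}

\begin{theorem}\label{thmlang}
Let Assumptions \ref{as1} and \ref{as2} hold. Put $T=n^{1/3}$ if \eqref{conf} holds, and $T=c\log n$ otherwise. On an extension of the probability space there is a process $Z$, with the law of the Langevin diffusion \eqref{lang} started at $v_0$, such that the following holds with probability at least $1-Cn^{-1/30}$. The clock reaches $T$ before real time $n^{3/2}T$, and
\[
|\mu_t-Z_{\tau_t}|\le n^{-2/3},\qquad\max_i|V^i_t-Z_{\tau_t}|\le n^{-1/2+2\eps}\qquad\text{whenever }\tau_t\le T.
\]
\end{theorem}

\begin{remark}
Replacing $N-1$ by $N$ in \eqref{lang} would change the drift by $\alpha\nabla\EE/n$. When $\alpha\asymp\sqrt n$ and $|\nabla\EE|\asymp1$, this is of order $n^{-1/2}$, which is much larger than the error for the barycenter.
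\end{remark}

\begin{proof}
Equation \eqref{ctrl} is the Langevin equation driven by $W+\sqrt{n/2}\int\mathsf u\,d\tau$. Condition on $v_0$. By Girsanov's theorem, the relative entropy of the law of $\widetilde Z|_{[0,T]}$ with respect to the Langevin law is at most
\[
\frac n4\,\BE\int_0^T|\mathsf u_\tau|^2d\tau\le Cn\eta^2T\le Cn^{-1/15}.
\]
By Pinsker's inequality and a maximal coupling, there is a process $Z$ with the Langevin law that equals $\widetilde Z$ on $[0,T]$ with probability at least $1-Cn^{-1/30}$. By Theorem \ref{thmvar}, w.o.p. $\tau_\Theta>T$. We conclude by Lemma \ref{lemctrl} and the bounds $\dot\tau>n^{-3/2}$ and $|x_i|^2\le2n^{-1+3\eps}$, which hold before $\Theta$.
\end{proof}

\section{Sampling and global optimization}\label{sec:opt}

In this section \eqref{conf} holds and $v_0$ is uniformly distributed on $\Gamma$. Let $U$ be uniform on $[0,n^{3/2}]$ and independent of everything else. We stop the particles at the time
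\[
t_*=n^3\wedge\inf\{t:\tau_t\ge U\},
\]
which can be computed from $U$ and the trajectories. Put $Z_*=\widetilde Z_U$. By Theorem \ref{thmvar} and Lemma \ref{lemctrl}, w.o.p.
\begin{equation}\label{output}
|\mu_{t_*}-Z_*|\le n^{-2/3},\qquad\max_i|V^i_{t_*}-Z_*|\le n^{-1/2+2\eps}.
\end{equation}
The time $U$ typically lies beyond the range of Theorem \ref{thmlang}, so we argue by entropy dissipation.

\begin{lemma}\label{lemfisher}
The law of $Z_*$ is $\chi^2\pi$, where $0\le\chi\in H^1(\Gamma)$ and
\begin{equation}\label{fisher}
\frac1n\int_\Gamma|\nabla_\Gamma\chi|^2d\pi\le Cn^{-2/5}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathsf T_s=e^{s\mathcal L}$, and let $\mathsf k_s$ be its kernel with respect to $\pi$, which is smooth, positive and symmetric. Since $\Gamma$ is compact, the Bakry--\'Emery gradient bound \cite[Chapter 3]{BGL} gives
\[
|\nabla_\Gamma\mathsf T_s\varphi|^2\le2\,\mathsf T_s|\nabla_\Gamma\varphi|^2
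\]
for all smooth $\varphi$, once $s>0$ is small enough. Fix such an $s$, and put
\[
\varrho_\tau(v)=\BE\,\mathsf k_s(\widetilde Z_\tau,v),\qquad I_\tau=\int|\nabla_\Gamma\log\varrho_\tau|^2\varrho_\tau\,d\pi.
\]
It\^o's formula for \eqref{ctrl} gives, for almost every $\tau$,
\[
\frac d{d\tau}\int\varrho_\tau\log\varrho_\tau\,d\pi
=-\frac{I_\tau}{n}+\BE\big[\mathsf u_\tau\cdot(\nabla_\Gamma\mathsf T_s\log\varrho_\tau)(\widetilde Z_\tau)\big]
\le-\frac{I_\tau}{n}+C\eta\sqrt{I_\tau}\le-\frac{I_\tau}{2n}+Cn\eta^2.
\]
The entropy is nonnegative. At $\tau=0$ it is at most the entropy of the uniform law relative to $\pi$, hence at most $2K\beta n$. The average of $I_\tau/n$ over $[0,n^{3/2}]$ is therefore at most $Cn^{-1/2}+Cn\eta^2\le Cn^{-2/5}$.

Let $\chi_s$ be the square root of the average of $\varrho_\tau$ over this interval. By convexity of the Fisher information, $\chi_s$ satisfies \eqref{fisher}. As $s\to0$, a subsequence converges weakly in $H^1$ and strongly in $L^2$, while $\chi_s^2\pi$ converges weakly to the law of $Z_*$. The limit $\chi$ has the stated properties.
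\end{proof}

For $v\in\Gamma$, let $\mathfrak h(v)\ge0$ be the negative part of the smallest eigenvalue of $P\nabla^2\EE P$ at $v$, and set
\[
\crit(v)=|\nabla\EE(v)|+\mathfrak h(v).
\]
This function vanishes exactly at the second-order critical points of $\EE$ on $\Gamma$. Below, $C_K$ denotes constants that depend only on $K$. The functions $\nabla\EE$, $\nabla^2\EE$, $P$ and $\mathfrak h$ are $C_K$-Lipschitz on $\Gamma$ for the Euclidean distance. Indeed they are bounded, and chords shorter than $1/K$ lie in $\OG$.

\begin{theorem}\label{thmeq}
Let Assumptions \ref{as1} and \ref{as2} and condition \eqref{conf} hold, and let $v_0$ be uniform on $\Gamma$. Then \eqref{output} holds w.o.p., and $Z_*$ has the following properties.
\begin{enumerate}
\item If the spectral gap of $-\mathcal L$ in $L^2(\pi)$ is at least $n^{-1/3}$, then the total variation distance between the law of $Z_*$ and $\pi$ is at most $Cn^{-1/30}$.
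\item If $\beta\ge1$, then, whatever the spectral gap, $\BE\crit(Z_*)\le C_K\beta^{-1/3}$ for all large $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{1} Since $\int\chi^2d\pi=1$ and $0\le\int\chi\,d\pi\le1$, we have
\[
\Big(\frac12\int|\chi^2-1|\,d\pi\Big)^2\le\int(\chi-1)^2d\pi\le2\operatorname{Var}_\pi(\chi).
\]
The Poincar\'e inequality and \eqref{fisher} bound the right-hand side by $Cn^{1/3-2/5}$. This proves the first claim.

\step{2} Integration by parts and \eqref{fisher} give
\[
\int\chi^2\mathcal L\EE\,d\pi=-\frac2n\int\chi\,\nabla_\Gamma\chi\cdot\nabla\EE\,d\pi=o(1).
\]
Since $|\Delta_\Gamma\EE|\le Kn$, we obtain $\beta\,\BE|\nabla\EE(Z_*)|^2\le K+o(1)$.

\step{3} To bound $\mathfrak h$, we choose a direction of negative curvature from a noisy observation of $Z_*$. Let $\vartheta=\beta^{-2/3}\le1$ and $y=Z_*+\sqrt{\vartheta/n}\,\xi$, where $\xi$ is an independent standard Gaussian vector in $\RR^d$. The joint law of $(Z_*,y)$ is $\chi(v)^2\pi_y(dv)\,dy$, where
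\[
\pi_y(dv)=c_{n,\vartheta}\,e^{-n|v-y|^2/(2\vartheta)}\pi(dv),\qquad\int\pi_y\,dy=\pi.
\]
Select measurably a point $\hat y\in\Gamma$ closest to $y$. If $\mathfrak h(\hat y)>0$, let $e=e(y)$ be a unit tangent eigenvector of the Riemannian Hessian at $\hat y$, with eigenvalue $-\mathfrak h(\hat y)$. Otherwise let $e=0$.

For fixed $y$, let $\partial$ denote differentiation along the tangent field $v\mapsto P(v)e$. The divergence of this field with respect to $\pi_y$ is
\[
\mathsf D(v)=-n\Big(H(v)\,\nu(v)\cdot e+\beta\,\nabla\EE(v)\cdot e+\vartheta^{-1}(v-y)\cdot P(v)e\Big).
\]
Integrating by parts, we find
\[
\int\chi^2\,\partial\mathsf D\,d\pi_y=-\int\big(\chi^2\mathsf D^2+2\chi\,\mathsf D\,\partial\chi\big)d\pi_y\le\int|\nabla_\Gamma\chi|^2d\pi_y.
\]
On the other hand, $|v-\hat y|\le2|v-y|$, so that
\begin{align*}
\frac1n\partial\mathsf D(v)&\ge-\beta\,\nabla^2\EE(v)[P(v)e,e]-C_K\vartheta^{-1}(1+|v-y|)\\
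&\ge\beta\,\mathfrak h(v)-C_K\beta|v-y|-C_K\vartheta^{-1}(1+|v-y|).
\end{align*}
We combine the last two displays and integrate over $y$. Since $\BE|Z_*-y|\le\sqrt{2\vartheta}$, the bound \eqref{fisher} gives
\[
\BE\,\mathfrak h(Z_*)\le C_K\Big(\sqrt\vartheta+\frac1{\beta\vartheta}\Big)+\frac{Cn^{-2/5}}{\beta}\le C_K\beta^{-1/3}
\]
for large $d$. Together with Step 2, this proves the second claim.
\end{proof}

\begin{corollary}\label{coropt}
For all $K\ge1$ and $a,\varkappa\in(0,1)$ there is $\beta=\beta(K,a,\varkappa)\ge1$ with the following property. Let Assumption \ref{as1} hold, with $|H|\ge1/K$ on $\Gamma$. Take
\[
N=\lceil2\beta K^2\sqrt n\,\rceil+1,\qquad\alpha=\frac{\beta n}{N-1}.
\]
Take $\lambda$, $\sigma$ and the initial data as in Assumption \ref{as2}, with $v_0$ uniform on $\Gamma$. Then, for all large $d$, with probability at least $1-\varkappa$ every particle satisfies
\[
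\crit(V^i_{t_*})\le a
\]
at the time $t_*\le n^3$. In particular, if $\crit(v)\le a$ implies $\EE(v)\le\min_\Gamma\EE+a'$, then with the same probability every particle has cost at most $\min_\Gamma\EE+a'$.
\end{corollary}

\begin{proof}
We have $\alpha^2/n\le1/(4K^4)$, and hence $G\le-3/(4K^2)$. Thus Assumption \ref{as2} and \eqref{conf} hold with $L=3\beta K^2$. By Theorem \ref{thmeq} and Markov's inequality,
\[
\mathbb P\big(\crit(Z_*)>a/2\big)\le2C_K\beta^{-1/3}/a,
\]
which is at most $\varkappa/2$ if $\beta$ is large. The claim follows from \eqref{output} and the Lipschitz continuity of $\crit$.
\end{proof}

\begin{example}
Let $\EE(v)=v\cdot Av$ on the unit sphere, with $A$ symmetric and $\|A\|\le1$. Let $e$ be a unit eigenvector for the smallest eigenvalue, and put $\ell=\EE(v)-\min\EE$. Then $e\cdot\nabla_\Gamma\EE(v)=-2\ell\,v\cdot e$, and the Riemannian Hessian, evaluated on $P(v)e$, equals $-2\ell(1-2(v\cdot e)^2)$. Hence $\ell\le\crit(v)$, with no assumption on eigenvalue gaps. A linear map that is bounded and has a bounded inverse changes $\crit$ by at most a constant factor. Corollary \ref{coropt} therefore also solves, to any fixed accuracy, the generalized eigenvalue problem of minimizing $v\cdot Av$ over a well-conditioned ellipsoid.
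\end{example}

\section{Conclusions}

In the regime \eqref{regime}, and from a small initial cloud, a swarm of order $\sqrt d$ particles that only evaluates the cost reproduces Langevin dynamics on a hypersurface. The inverse temperature is $(N-1)\alpha$, so that particles and weights can be traded against each other. The size of the swarm is set by a balance between the slope of the cost and the mean curvature. When the curvature prevails, the system has polynomial-time guarantees for finding second-order critical points and, under a spectral gap assumption, for sampling.

The results concern continuous time and smooth costs. We have not treated time discretization, widely spread initial data, or noise levels other than \eqref{regime}. We have also not tracked how large $d$ must be in terms of the target accuracy. No claim is made about crossing energy barriers of order one.

\section{Appendix}

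\begin{lemma}[Martingale estimates]\label{lemmart}
Fix $\eps'>0$. Let $\mathcal N$ be a continuous local martingale with values in a Euclidean space, and let $\Theta'\le n^p$ be a stopping time. Suppose that w.o.p. the size of $\mathcal N$ is at most a deterministic number $\mathsf m$ on $[0,\Theta']$. Then w.o.p.
\[
|\mathcal N_t-\mathcal N_s|\le n^{\eps'}\mathsf m\sqrt{1+t-s}\qquad\text{for all }0\le s\le t\le\Theta'.
\]
If moreover $d\Xi=(-\kappa\Xi+a)dt+d\mathcal N$ with a constant $\kappa\in(0,3]$, then on the same event
\[
|\Xi_t|\le e^{-\kappa t}|\Xi_0|+\frac1\kappa\sup_{s\le t}|a_s|+\frac{Cn^{\eps'}\mathsf m}{\sqrt\kappa}\qquad\text{for all }t\le\Theta'.
\]
\end{lemma}

\begin{proof}
Set the integrand to zero after $\Theta'$ and whenever its norm exceeds $\mathsf m$. W.o.p. this does not change $\mathcal N$ on $[0,\Theta']$. The Burkholder--Davis--Gundy inequality holds in Hilbert spaces, with constants that do not depend on the dimension \cite{MR}. For integers $j<k$ and every $q\ge2$ it gives
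\[
\BE\sup_{j\le t\le k}|\mathcal N_t-\mathcal N_j|^q\le C_q\,\mathsf m^q(k-j)^{q/2}.
\]
Markov's inequality with large $q$, and a union bound over the $O(n^{2p})$ pairs $(j,k)$, prove the first claim. The second follows from the first, Duhamel's formula, and the identity
\begin{equation}\label{ibp}
\int_0^te^{-\kappa(t-s)}d\mathcal N_s=e^{-\kappa t}(\mathcal N_t-\mathcal N_0)+\kappa\int_0^te^{-\kappa(t-s)}(\mathcal N_t-\mathcal N_s)\,ds.
\end{equation}
The probability bounds do not depend on $\mathcal N$, so the lemma can be applied to all particle indices at once.
\end{proof}

\end{document}
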